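\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\GG{\mathbb{G}}
\def\Scal{\mathcal{S}}
\def\Wcal{\mathcal{W}}
\def\Gcal{\mathcal{G}}
\def\Ncal{\mathcal{N}}
\def\Ocal{\mathcal{O}}
\def\Tcal{\mathcal{T}}
\def\Fcal{\mathcal{F}}
\def\ebf{\mathbf{e}}
\def\that{\widehat{t}}
\def\ttil{\widetilde{t}}
\def\err{\mathsf{err}}

\title{How Deep Can Intensity Diffraction Tomography See?\\ Optimal Illumination Counts under Multiple Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative methods for intensity diffraction tomography (IDT) combine a model of light propagation with a denoiser. We determine how many illuminations such methods need when the sample scatters light many times. The sample consists of $J$ stationary phase screens of total optical thickness $\tau$, in the limit of widely separated screens. We prove that a one-pass stochastic gradient method with slice-wise denoising recovers every such medium from $O(Je^{2\tau}/\tau^2)$ intensity images, starting from a constant. We also prove a matching lower bound. For media with independent pixels and a constant factor fewer images, no fixed algorithm built from propagations, convolutions and pointwise nonlinearities explains more than a fraction $1/\tau$ of the variance of the sample. For holographic data the threshold is of order $Je^{\tau}/\tau^2$. The imaging depth of these algorithms is thus determined to within a constant number of mean free paths, and to leading order it is halved by the loss of phase.
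\end{abstract}

\section{Introduction}

Intensity diffraction tomography (IDT) computes a three-dimensional (3D) map of a transparent sample from ordinary camera images taken under tilted illumination~\cite{Ling}. Wu \emph{et al.}~\cite{SIMBA} made its regularized inversion scalable with SIMBA, which uses a few illuminations per iteration and denoises the volume one slice at a time. Their theorem bounds a fixed-point residual for convex data terms. It applies to IDT after higher-order scattering has been dropped, and it does not compare the result with the true sample.

Thick samples require a nonlinear model, most often the \emph{multi-slice} model~\cite{TianWaller,Kamilov,Chowdhury,Zhu}. Gradient methods for this model work well up to some thickness. This raises the question of what that thickness is, how it grows with the number of illuminations, and whether more passes over the data or a large 3D network could increase it.

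We answer this question for a stack of $J$ widely separated random screens. Let $\tau$ be the thickness in mean free paths, so that a fraction $e^{-\tau}$ of the light is unscattered. Set $\kappa=2$ for intensity data and $\kappa=1$ for holographic data. We show that the critical number of illuminations is
\begin{equation}\label{Eq:Threshold}
I\asymp \frac{J\,e^{\kappa\tau}}{\tau^2}.
\end{equation}
Above this level, an online method that reads each image once and stores $O(J)$ images recovers the sample (Theorem~\ref{Thm:Upper}). Below it, every \emph{convolutional algorithm} fails on media with independent pixels (Theorem~\ref{Thm:Lower}). This class contains any fixed number of iterations of SIMBA or of batch multi-slice inversion, as well as unrolled 2D and 3D networks of any fixed size. All orders of scattering are retained, and the propagators are the deterministic ones of scalar optics.

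Section~\ref{Sec:Background} describes the model and earlier work. Section~\ref{Sec:Method} gives the algorithm, Section~\ref{Sec:Analysis} states the theorems, and Section~\ref{Sec:Conclusion} discusses their limits. The proofs are in the appendices.

\section{Background}\label{Sec:Background}

\subsection{Multi-Slice IDT}

We take an unbounded field of view. A \emph{field} is a complex stationary random field on $\mathbb{Z}^2$ with finite variance. We identify it with its value at the origin and write $\langle f,h\rangle=\E f\bar h$. Bounded Fourier multipliers on $u\in[-\pi,\pi)^2$ act on fields through the spectral theorem.

Let $k_b$ be the background wavenumber, let $k_z(k)=(k_b^2-|k|^2)^{1/2}$, and let $k_1,\dots,k_I\in\mathbb{R}^2$ be the lateral wave vectors of the illuminations. After the $i$th carrier wave is factored out, propagation over a distance $dz$ is the multiplier
\[
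U_i^z=\exp\big(\mathrm{i}\,d\,z\,\Phi_i(u)\big),\qquad \Phi_i(u)=k_z(k_i+u)-k_z(k_i).
\]
It is unitary and fixes constants. The parameter $d$ sets the axial scale.

The sample consists of screens $t_1,\dots,t_J$ at depths $d\zeta_1<\dots<d\zeta_J$. The camera is focused at $d\zeta_{J+1}>d\zeta_J$. With $U_{ij}=U_i^{\zeta_{j+1}-\zeta_j}$, the light obeys
\begin{equation}\label{Eq:Forward}
\psi_{i1}=1,\qquad \psi_{i,j+1}=U_{ij}(t_j\psi_{ij}),\qquad Y_i=\psi_{i,J+1}+\sigma w_i .
\end{equation}
Here $0\le\sigma\le1$, and the $w_i$ are independent white standard circular Gaussian fields. The data are
\[
y_i=|Y_i|\quad(\text{IDT},\ \kappa=2),\qquad y_i=Y_i\quad(\text{holography},\ \kappa=1).
\]
Expanding $|Y_i|^2$ to first order in $t_j-1$ gives a transfer-function model of the type used in~\cite{Ling,SIMBA}, with an open pupil.

\subsection{Inverse Problem}

\begin{definition}
A \emph{convolutional algorithm} is a finite list of operations that does not depend on $d$. It starts from the data and, optionally, from its own white Gaussian fields. Each operation is a lateral shift, a propagator $U_i^z$ with $z\in\mathbb{R}$, or a Lipschitz function applied pixel by pixel to fields already computed. It outputs $\that_1,\dots,\that_J$.
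\end{definition}

The pointwise functions may mix all slices and all illuminations, so 3D convolutional networks are included. Products are included once their factors are clipped at an arbitrarily high level. Pupils and Tikhonov inverses can be added without changing the results (Appendix~\ref{Sec:Limit}, step (e)).

If each screen has variance $v$, we measure performance by
\[
\err=\lim_{d\to\infty}\frac{1}{Jv}\sum_{j=1}^J\|\that_j-t_j\|^2 .
\]
The limit exists by Proposition~\ref{Prop:Limit}. Guessing the mean gives $\err=1$.

\subsection{Earlier Work}

Complete field data determine a scatterer~\cite{Novikov}, and the inverse Born series converges for small contrast~\cite{Kilgore}. Uniqueness from few diffraction patterns is known under the projection approximation~\cite{Fannjiang}. In optics, depth limits are usually estimated by comparing singly and multiply scattered power~\cite{Badon}. Kang \emph{et al.}\ showed experimentally that single scattering can be accumulated over angles~\cite{Kang15}, and that a stack of screens can then be refined iteratively~\cite{Kang23}. Our algorithm uses the same mechanism. Gaussian limits for speckle are classical; see~\cite{Bal} for a rigorous one. We know of no earlier recovery guarantee for multi-slice inversion at large $\tau$, and of no matching lower bound.

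Our proofs borrow from the theory of approximate message passing. Reducing a class of algorithms to a Gaussian channel is the method of~\cite{CMW,MW,DLM}, developed for random matrices. Removing the part of an estimate that is linear in the noise comes from~\cite{MaPing}. Tree expansions for certain deterministic matrices appear in~\cite{Gorini}, and local denoisers with Wigner matrices in~\cite{Lovig}. In our problem the data depend on a product of $J$ unknown screens, and the propagators commute and are shared between layers. The estimates must also be uniform in $I$ and $J$.

\section{Proposed Method}\label{Sec:Method}

\subsection{Iterative Online Procedure}

Algorithm~\ref{Alg:Main} uses one new illumination per iteration. It simulates the light through the current estimate and sends the residual back by the adjoint recursion of~\cite{Kamilov}. The field $h_j$ is a rescaled negative gradient of a least-squares loss. The constant $\Gamma$ accounts for the light that the estimate cannot yet predict. As in online plug-and-play~\cite{OnlinePnP}, each gradient step is followed by a denoiser.

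\begin{algorithm}[h]
\caption{Online multi-slice inversion}\label{Alg:Main}
\begin{algorithmic}[1]
\State $\that_j\gets\E t_j$ for $j=1,\dots,J$
\For{$i=1,\dots,I$}
\State $n_j\gets\|\that_j\|^2$,\quad $P_j\gets\prod_{l<j}n_l$,\quad $P\gets P_{J+1}$,\quad $\Gamma\gets1-P+\sigma^2$,\quad $V\gets9\Gamma/P^\kappa$; stop if $V=0$
\State $p_1\gets1$,\quad $p_{j+1}\gets U_{ij}(\that_jp_j)$ for $j=1,\dots,J$
\State $R\gets y_i-p_{J+1}$ if $\kappa=1$;\quad $R\gets(y_i^2-|p_{J+1}|^2-\Gamma)\,p_{J+1}/P$ if $\kappa=2$
\State $q_J\gets U_{iJ}^{-1}R$,\quad $q_{j-1}\gets U_{i,j-1}^{-1}(\overline{\that_j}\,q_j/n_j)$ for $j=J,\dots,2$
\State $h_j\gets\overline{p_j}\,q_j/P_j$,\quad $\that_j\gets\mathsf{D}_{ij}\big(\that_j+\tfrac{1-n_j}{1-n_j+V}\,h_j\big)$ for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Slice-Wise Denoiser}

As in~\cite{SIMBA}, each slice is denoised separately. At a pixel, $\mathsf{D}_{ij}$ returns the conditional mean of $t_j$ given its input on a fixed window containing that pixel. Any window is allowed, including the pixel alone. The denoisers and the scalars in line 3 are computed in advance from the limiting law as $d\to\infty$. They depend on the law of the sample but not on its realization. A \emph{Lipschitz implementation} replaces the denoisers and the products by Lipschitz approximations. It is a convolutional algorithm.

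\section{Convergence Analysis}\label{Sec:Analysis}

\begin{assumption}\label{As:Optics}
We have $|k_i|+\sqrt2\,\pi<k_b$ for all $i$, and the $2I$ vectors $\pm k_i$ are distinct.
\end{assumption}

\noindent The first condition says that all sampled frequencies propagate. The second holds for a generically centered LED array. The depths $\zeta_j$ are arbitrary and may be equally spaced.

\begin{assumption}\label{As:Medium}
The screens are measurable, shift-equivariant functions of finitely many white Gaussian fields, independent of the noise. They satisfy $|t_j|=1$ and $\E t_j=\mu>0$, with $\rho=\mu^2\in[1/2,1)$.
\end{assumption}

\noindent The screens may be correlated both laterally and axially. We write
\[
v=1-\rho,\qquad \tau=-J\log\rho,\qquad \chi=Iv\,e^{-\kappa\tau},
\]
and note that $\tau/2\le Jv\le\tau$.

\begin{theorem}\label{Thm:Upper}
Suppose that Assumptions~\ref{As:Optics}--\ref{As:Medium} hold, $\tau\ge2$, and $0<\varepsilon\le1/2$. There is an absolute constant $C$ such that, if
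\[
I\ge CJ\left(\frac{e^{\kappa\tau}}{\tau^2}+\log\frac1\varepsilon+\frac{\sigma^2}{\tau\varepsilon}\right),
\]
then a Lipschitz implementation of Algorithm~\ref{Alg:Main} has $\err\le\varepsilon$. For every $I$, the infimum of $\err$ over these implementations is at most $(1+\chi/18)^{-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{Sec:Upper}.\end{proof}

\begin{assumption}\label{As:White}
The values $t_j(x)$ are independent and identically distributed over layers $j$ and pixels $x$, and $|t_j-\mu|\le L\sqrt v$.
\end{assumption}

\noindent A medium with two equally likely phase delays has $L=1$. A uniformly distributed delay has $L$ bounded by an absolute constant.

\begin{theorem}\label{Thm:Lower}
Suppose that Assumptions~\ref{As:Optics}--\ref{As:White} hold, and that $\sigma>0$ if $\kappa=1$. There are positive constants $c,C,\tau_0$, depending only on $L$ (and on $\sigma$ if $\kappa=1$), with the following property. If $\tau\ge\tau_0$ and $I\le cJe^{\kappa\tau}/\tau^2$, then every convolutional algorithm has
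\[
\err\ge1-C\chi\ge1-1/\tau .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{Sec:Lower}.\end{proof}

\noindent For IDT the lower bound holds even without noise. Below the threshold, the two theorems show that the best explained fraction of the variance is of order $\chi$. A constant factor in $I$ then takes this fraction from $O(1/\tau)$ to nearly one. For $\sigma=0$, each further $O(J)$ images halve the error bound.

Solving \eqref{Eq:Threshold} for $\tau$, with $\varepsilon$ fixed and $I/J$ large, gives the imaging depth
\[
\tau_{\max}=\frac1\kappa\Big(\log\frac IJ+2\log\log\frac IJ\Big)+O(1).
\]
Repeated passes, batch processing and 3D priors therefore gain at most a constant number of mean free paths over Algorithm~\ref{Alg:Main} on these media.

The formula has a simple informal reading. The signal from one screen loses a factor $e^{-\tau}$ in power. An intensity detector loses this factor again, because its only reference wave is the unscattered light. The first estimate thus explains a fraction of order $\chi$ of each screen, which removes about $\chi\tau$ mean free paths. Once $\chi\tau$ exceeds a constant, the improved estimate raises the signal enough for the process to sustain itself.

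\section{Conclusion}\label{Sec:Conclusion}

We determined, up to a constant factor, the number of illuminations that convolutional algorithms need to invert multiple scattering, and showed that an online method with slice-wise denoising attains it. The results are asymptotic: the gaps tend to infinity while the algorithm is fixed, and we give no rate in $d$. The model has no absorption or backscattering, and it has one camera pixel per optical mode. An oversampling camera might recover part of the holographic advantage. Finally, Theorem~\ref{Thm:Lower} is not an information-theoretic bound. Counting equations suggests that $O(J)$ images determine the sample. Whether some efficient algorithm outside our class can use so few is open.

\appendix

\section{Background Material}

We use the following facts from~\cite{Janson}. Any separable Hilbert space $\Gcal$ with a conjugation can be realized as a space of centered, jointly Gaussian complex variables. The centered square-integrable functions of $\Gcal$ form $\Gcal\oplus\Gcal^{:\ge2:}$, where $\Gcal^{:\ge2:}$ is the closed span of the Wick products ${:}g_1\cdots g_k{:}$ with $k\ge2$. These satisfy
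\begin{equation}\label{Eq:Wick}
g_1\,{:}g_2\cdots g_k{:}\;=\;{:}g_1\cdots g_k{:}+\sum_{l\ge2}\E[g_1g_l]\;{:}\!\prod_{l'\ne1,l}g_{l'}{:}\,.
\end{equation}
A tensor $F\in\Gcal^{\otimes q}$ has a multiple Wiener integral $\mathsf{I}(F)$, with $\|\mathsf{I}(F)\|^2\le q!\|F\|^2$. The product $\mathsf{I}(F)\mathsf{I}(F')$ is the sum, over all partial matchings of the legs of $F$ with those of $F'$, of the integrals of the contracted tensors. On Gaussian polynomials of bounded degree, all $L^p$ norms with $p<\infty$ are equivalent (hypercontractivity).

To each illumination $i$ we attach a conjugate $\bar\imath$, with $U_{\bar\imath}^zf=\overline{U_i^z\bar f}$ and $\Phi_{\bar\imath}(u)=-\Phi_i(-u)$. We call these $2I$ indices \emph{beams} and denote them by $\alpha$. For $m=\sum_\alpha m_\alpha\ebf_\alpha\in\mathbb{R}^{2I}$, let $U^m=\prod_\alpha U_\alpha^{m_\alpha}$. Then $\overline{U^mf}=U^{\bar m}\bar f$, where $\bar m$ exchanges the coordinates $i$ and $\bar\imath$.

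\begin{proposition}\label{Prop:Disp}
Under Assumption~\ref{As:Optics}, for each $m\ne0$ the convolution kernel of $U^m$ tends to zero uniformly as $d\to\infty$.
\end{proposition}
\begin{proof}
Up to a constant, $\Phi=\sum m_\alpha\Phi_\alpha$ is a nontrivial combination of functions $k_z(k+u)$ with distinct $k$. A generic ray from the origin meets the circles $|k+u|=k_b$ at distinct points. At the first such point that carries a nonzero coefficient, the derivative of $\Phi$ blows up. Hence the analytic function $\Phi$ is not affine, and $\partial_\omega^2\Phi\ne0$ almost everywhere for some direction $\omega$.

Outside a set of arbitrarily small measure, the frequency square is a finite disjoint union of squares, aligned with $\omega$, on which $|\partial_\omega^2\Phi|$ is bounded below. On each of them, van der Corput's lemma bounds $\int e^{\mathrm{i}(d\Phi(u)+x\cdot u)}\,du$ by $O(d^{-1/2})$, uniformly in $x$.
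\end{proof}

\begin{proposition}\label{Prop:Weak}
Given a random variable $t$, let $r$ be a real Gaussian vector with mean $M_t$ and covariance $\Sigma_t\succeq\frac12\mathrm{Id}$. Suppose that $|M_t-M_{t'}|^2+\|\Sigma_t-\Sigma_{t'}\|_F^2\le D^2$ for all $t,t'$, where $D$ is below a small absolute constant. Then every centered $h(t)$ satisfies $\|\E[h\mid r]\|_4\le CD\|h\|_1$, with $C$ absolute.
\end{proposition}
\begin{proof}
Let $\pi_t$ be the conditional density and let $\Lambda=\pi_t/\pi_{t'}$. Whiten $\pi_{t'}$ and diagonalize the other covariance. Direct integration under $\pi_{t'}$ gives $\|\log\Lambda\|_2=O(D)$ and $\E\Lambda^8=e^{O(D^2)}$. Since $\log\Lambda$ is quadratic, $\|\log\Lambda\|_8=O(D)$. The inequality $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$ now gives $\int|\pi_t-\pi_{t'}|^4/\pi_{t'}^3=O(D^4)$. The integrand is convex in $\pi_{t'}$, so the bound also holds with $\pi_{t'}$ replaced by the marginal density $\pi$. Apply Minkowski's inequality to $\E[h\mid r]=\E_t[h(t)(\pi_t(r)/\pi(r)-1)]$.
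\end{proof}

\section{The Large-Gap Limit}\label{Sec:Limit}

We call the values of the underlying real white Gaussian fields \emph{seeds}. They generate the sample, the noise, and any randomness of the algorithm. Let $\Xi$ be their closed complex span. Let $\GG\subset\mathbb{R}^{2I}$ be a countable group, closed under $m\mapsto\bar m$, that contains all exponents in use. Define
\[
\Gcal_0=\Xi,\qquad \Scal_n=\Xi\oplus\Gcal_n^{:\ge2:},\qquad \Gcal_{n+1}=\Xi\oplus\big(\Scal_n\otimes\ell^2(\GG\setminus\{0\})\big),
\]
with conjugation $s\otimes\delta_m\mapsto\bar s\otimes\delta_{\bar m}$. These spaces are nested, and lateral shifts act on them by induction. Realize the completed union $\Gcal$ as a Gaussian space. Put $\Scal=\Xi\oplus\Gcal^{:\ge2:}$ and identify it with $\Scal\otimes\delta_0$. Let $U^m$ translate the second tensor factor and fix constants. The centered fields of this \emph{limit model} form the space
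\begin{equation}\label{Eq:Split}
\Scal\oplus\Wcal,\qquad \Wcal=\bigoplus_{m\ne0}U^m\Scal .
\end{equation}
The space $\Wcal$ is Gaussian and independent of the seeds.

\begin{proposition}\label{Prop:Limit}
Let $f_d$ be obtained from square-integrable functions of the seeds by a fixed finite sequence of shifts, propagators, Lipschitz pointwise maps, and multiplications by screens. Let $f$ be obtained by the same operations in the limit model. Then $\|f_d\|\to\|f\|$.
\end{proposition}

\begin{proof}
We define formal expressions recursively. A \emph{source} is a seed or a product of at least two Gaussian words. A \emph{Gaussian word} is a seed, or $U^ms$ with $s$ a source and $m\ne0$. A \emph{word} is any $U^ms$. Words are closed under shifts, propagators and conjugation.

In the limit model, products are read as Wick products. At finite $d$ they are read as tensor products, and the value of a word with tensor $F\in\Xi^{\otimes q}$ is $\mathsf{I}(F)$. We show that the two readings agree asymptotically. The argument uses small contractions, as in~\cite{NP}, and norm bounds in the spirit of~\cite{MS}.

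\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Norm bounds.} Let $F_x$ be the shift of $F$ by $x$. Split the legs into inputs and outputs, and regard $F_x$ as an operator. We claim that $\sum_xF_x^*F_x\preceq\mathrm{Id}$ whenever there is an input leg. By transposition, this also gives $\sum_xF_xF_x^*\preceq\mathrm{Id}$ whenever there is an output leg.

The claim holds for seeds. It is preserved by $U^m$, which acts unitarily on the index $x$. If $F=A\otimes B$ and $A$ has an input leg, then $\sum_xA_x^*A_x\otimes B_x^*B_x\preceq\sum_xA_x^*A_x\otimes\mathrm{Id}\preceq\mathrm{Id}$. This proves the claim, and in particular $\|F\|\le1$.

Now let $F=A\otimes B$ have both inputs and outputs. After exchanging the factors if necessary, $A$ has an input and $B$ has an output. Then
\[
\sum_xc_xF_x=\sum_x(\mathrm{Id}\otimes B_x)\,c_x\,(A_x\otimes\mathrm{Id})
\]
is the product of a row contraction, a diagonal operator and a column contraction. Its norm is at most $\sup_x|c_x|$. By Proposition~\ref{Prop:Disp}, \emph{every Gaussian word has operator norm $o(1)$ for every split of its legs into two nonempty sets.}

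\item \emph{Products.} Expand $\mathsf{I}(g_1)\mathsf{I}(g_2\otimes\dots\otimes g_k)$ for Gaussian words $g_l$. The empty matching, and the matchings that pair all legs of $g_1$ with all legs of one $g_l$, give the terms of \eqref{Eq:Wick}.

In any other matching, $g_1$ is contracted with some $g_l$ along a nonempty set of legs that is a proper subset for one of the two. By (a), this contraction has tensor norm $o(1)$. Contracting with the remaining factors cannot increase the norm. Thus \eqref{Eq:Wick} holds up to $o(1)$ in every $L^p$. By induction, $\mathsf{I}(g_1\otimes\dots\otimes g_k)$ equals, up to $o(1)$, the Wick polynomial of the $\mathsf{I}(g_l)$ formed with their covariances at scale $d$.

These integrals have mean zero. Hence, if the covariances of a conjugation-closed list of Gaussian words converge, then all its joint moments converge to the Gaussian ones.

\item \emph{Inner products.} It suffices to treat $\langle s,U^ms'\rangle$ for sources $s,s'$. For $m\ne0$ it tends to zero, in agreement with \eqref{Eq:Split}. Indeed, different degrees give zero, and two seeds give at most one kernel entry. For two products, $s$ has rank one across some split of its legs, while every split of $U^ms'$ has norm $o(1)$.

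For $m=0$, only two products need attention, and convergence follows from (b) by induction on the nesting depth. So all inner products of words converge to their values in the limit model.

\item \emph{Closure.} Write $f_d\rightsquigarrow f$ if, for every $\epsilon>0$, some finite combination $Q$ of words and constants has $\|f-Q\|<\epsilon$ and $\limsup_d\|f_d-Q_d\|<\epsilon$. By (c), this implies $\|f_d\|\to\|f\|$. The relation holds for functions of the seeds, and it is preserved by shifts and propagators.

For a Lipschitz map, we may assume that its arguments are combinations of words. By (b), the output is then $H(g_d)+o(1)$, where $g_d$ is a finite list of Gaussian words and $H$ is continuous with polynomial growth. Choose a polynomial $H'$ with $\|H(g)-H'(g)\|<\epsilon$. Convergence of moments gives the same bound for $g_d$ when $d$ is large. By (b), $H'(g_d)$ is a fixed combination of words and constants up to $o(1)$.

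Finally, $t_j\psi_d$ differs from a Lipschitz function of $(t_j,\psi_d)$ by the error of clipping $\psi_d$. The norm of that error converges, and its limit is small for a high clipping level. This proves the proposition.

\item \emph{Further filters.} Let $K(u,\theta)$ be bounded, measurable in $u$, and continuous in a finite list $\theta$ of propagator symbols. Its Fej\'er means $K'$ are finite combinations of shifts and propagators. They are uniformly bounded and satisfy $\int\sup_\theta|K-K'|^2du\to0$. By (a), each word has spectral density bounded uniformly in $d$. Hence $\limsup_d\|(K-K')f_d\|\to0$ whenever $f_d\rightsquigarrow f$. Allowing such filters therefore does not change the attainable errors.\qedhere
\end{enumerate}
\end{proof}

From now on we work in the limit model.

\section{Proof of Theorem~\ref{Thm:Upper}}\label{Sec:Upper}

Consider iteration $i$. Since $\that_j$ is a conditional mean of $t_j$,
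\[
|\that_j|\le1,\qquad \E\that_j=\mu,\qquad \langle t_j,\that_j\rangle=n_j\ge\tfrac12,\qquad \delta_j:=\|t_j-\that_j\|^2=1-n_j .
\]

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{A new illumination gives new Gaussians.} Let $\GG'$ be the subgroup with $m_i=m_{\bar\imath}=0$. The construction of Appendix~\ref{Sec:Limit} with $\GG'$ gives a submodel, whose fields we call \emph{old}. The $t_j$ and $\that_j$ are old. Centered old fields lie in $\bigoplus_{m\in\GG'}U^m\Scal$.

We call $\bigoplus_{m\notin\GG'}U^m\Scal$ \emph{fresh}. It is Gaussian and independent of the old fields. The product of a centered old field and a fresh field is centered and orthogonal to $\Wcal$, so it lies in $\Scal$.

Let $\Wcal_+$ be the sum of the $U^m\Scal$ with $m_i>0$ and $m_{\bar\imath}=0$. Let $\Wcal_-$ be the sum of those with $m_i<0$. The spaces $\Wcal_+$, $\overline{\Wcal_+}$ and $\Wcal_-$ are fresh and mutually orthogonal.

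\item \emph{Forward pass.} Write $\psi_j=\psi_{ij}$. By (a) and induction, $\psi_j-\mu^{j-1}$ and $p_j-\mu^{j-1}$ lie in $\Wcal_+$. They are therefore jointly circular Gaussian and independent of the old fields. Unitarity gives $\|\psi_j\|^2=1$ and $\langle\psi_j,p_j\rangle=\|p_j\|^2=P_j$. Thus, at a given pixel, $\Delta_j=\psi_j-p_j$ is independent of $p_j$ and has variance $1-P_j$. Also $\E|p_j|^4\le2P_j^2$.

\item \emph{Residual.} Put $p=p_{J+1}$ and $\Delta=\Delta_{J+1}+\sigma w_i$, which has variance $\Gamma$. For $\kappa=1$, $R=\Delta$. For $\kappa=2$,
\[
R=\big(\bar p\Delta+p\bar\Delta+|\Delta|^2-\Gamma\big)\,p/P .
\]
This field is centered, and its projection on $\Gcal$ is $\Delta+(\E p^2/P)\bar\Delta$. Moreover $\|R\|^2\le(4\Gamma P^2+\Gamma^2P)/P^2\le5\Gamma/P$. In both cases, $R-\Delta_{J+1}$ lies in $\Scal+\overline{\Wcal_+}$ and has squared norm at most $5\Gamma/P^{\kappa-1}$.

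\item \emph{Backward pass.} We claim that
\[
q_j=t_j\psi_j-\that_jp_j+N_j,\qquad N_j\in\Wcal_- .
\]
For $j=J$ this follows from (c). If it holds for $j$, then
\[
\frac{\overline{\that_j}\,q_j}{n_j}-\Delta_j=\frac1{n_j}\Big[\overline{\that_j}N_j+\overline{\that_j}(t_j-\that_j)p_j+(\overline{\that_j}t_j-n_j)\Delta_j\Big].
\]
The coefficients of $p_j$ and $\Delta_j$ are centered and old. By (a), the right side is centered and involves only exponents with $m_i\le0$. Applying $U_{i,j-1}^{-1}$ to it gives $N_{j-1}\in\Wcal_-$, which proves the claim.

At a given pixel, $N_j$, $p_j$, $\Delta_j$ and the old fields are independent. Hence
\[
\|N_{j-1}\|^2\le\|N_j\|^2/n_j+\delta_j/n_j^2 .
\]
With $Q_j=\prod_{l>j}n_l$, this gives $Q_{j-1}\|N_{j-1}\|^2\le Q_j\|N_j\|^2+2(Q_j-Q_{j-1})$. Telescoping yields $Q_j\|N_j\|^2\le7\Gamma/P^{\kappa-1}$.

\item \emph{One iteration.} We have
\[
h_j-(t_j-\that_j)=(t_j-\that_j)\Big(\frac{|p_j|^2}{P_j}-1\Big)+\frac{t_j\Delta_j\overline{p_j}}{P_j}+\frac{N_j\overline{p_j}}{P_j}.
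\]
The three terms are orthogonal and have mean zero given the old fields. Since $P_jQ_j\ge P$, their total variance is at most $\Gamma+\Gamma/P+7\Gamma/P^\kappa\le V$. The input to the denoiser therefore has squared error at most $(1/\delta_j+1/V)^{-1}$, and the conditional mean does no worse. For $\delta=\max_j\delta_j$, the new value $\delta^+$ satisfies
\begin{equation}\label{Eq:Recursion}
\frac1{\delta^+}\ge\frac1\delta+\frac{(1-\delta)^{\kappa J}}{9\min\{2,\,J\delta+\sigma^2\}} .
\end{equation}
Initially $\delta=v$. Each increment is at least $e^{-\kappa\tau}/18$, so the final value obeys $\delta/v\le(1+\chi/18)^{-1}$.

\item \emph{Counting iterations.} Put $\vartheta=-J\log(1-\delta)$, which starts at $\tau$. The derivative of $1/\delta$ in $\vartheta$ has modulus $1/(4J\sinh^2(\vartheta/2J))\le J/\vartheta^2$. By \eqref{Eq:Recursion}, for $s\ge2$, passing from $\vartheta\le s$ to $\vartheta\le s-1$ takes at most $1+18Je^{\kappa s}/(s(s-1))$ iterations. Summing over $s=\tau,\tau-1,\dots$ shows that $\vartheta\le2$ after $O(Je^{\kappa\tau}/\tau^2)$ iterations.

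From then on, passing from $\delta\le\delta_*$ to $\delta\le\delta_*/2$ takes $O(J+\sigma^2/\delta_*)$ iterations. Since $v\ge\tau/(2J)$, a further $O(J\log(1/\varepsilon)+J\sigma^2/(\tau\varepsilon))$ iterations give $\delta\le\varepsilon v/2$.

\item \emph{Implementation.} Replace the nonlinear maps by Lipschitz ones, from the last to the first. At each stage the later operations are already Lipschitz in $L^2$. Lipschitz functions are dense in $L^2$ of the law of the current inputs, so the total change of the output can be made arbitrarily small. Proposition~\ref{Prop:Limit} completes the proof.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{Thm:Lower}}\label{Sec:Lower}

We show that everything an algorithm computes can be simulated from the data and a fixed family of weak Gaussian channels. The hypothesis on $I$ gives $\chi\tau\le c$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
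\item \emph{The light in the limit model.} Let $\ttil_j=t_j-\mu$, $\phi_j=\rho^{j-1}$ and $\gamma_j=1-\phi_j$. Define
\[
g_{ij}=\psi_{ij}-\mu^{j-1},\qquad s_{ij}=\ttil_j\psi_{ij},\qquad a_{ij}=t_j\psi_{ij}-\mu^j=s_{ij}+\mu g_{ij},
\]
and take complex conjugates for the beams $\bar\imath$. By induction, $g_{\alpha j}\in\Wcal$, $s_{\alpha j}\in\Scal$, and
\begin{equation}\label{Eq:Speckle}
g_{\alpha j}=\sum_{l<j}\mu^{j-1-l}\,U_\alpha^{\zeta_j-\zeta_l}s_{\alpha l}.
\end{equation}
The $s_{\alpha l}$ at different layers or pixels are orthogonal, because $\Wcal$ is independent of the screens. Comparing exponents in \eqref{Eq:Speckle} shows that the $g_{\alpha j}(x)$ are orthogonal for distinct $(\alpha,j,x)$. Hence the variables $G_{ij}(x)=g_{ij}(x)/\sqrt{\gamma_j}$, $j\ge2$, are independent standard circular Gaussians, independent of the seeds. Also
\begin{equation}\label{Eq:Cross}
\|s_{\alpha l}\|^2=v,\qquad \langle s_{\alpha'l},s_{\alpha l}\rangle=\omega_{\alpha'\alpha}\,\rho^{l-1}\ \text{ with }|\omega_{\alpha'\alpha}|\le v\quad(\alpha'\ne\alpha).
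\end{equation}
Let $\Ncal$ be the orthogonal complement in $\Wcal$ of all the $G_{\alpha j}(x)$. Terms involving $G_{\alpha1}$ are omitted throughout.

\item \emph{The comparison channels.} Let $\beta_j=K\rho^{\kappa J-j}$, with $K$ chosen in (c). At every pixel consider
\begin{equation}\label{Eq:Channel}
r_{ij}=\sqrt{\beta_j}\,a_{ij}+W_{ij}\quad(j\le J),\qquad r'_{ij}=\sqrt{\phi_j}\,G_{ij}+W'_{ij}\quad(j\le J+1),
\end{equation}
with independent standard circular noises $W,W'$. The variables split into independent \emph{nodes}. A screen node $(j,x)$ contains $t_j$ and all $G_{ij},W_{ij},W'_{ij}$ at pixel $x$, and it observes all $r_{ij},r'_{ij}$. A detector node $(i,x)$ contains $G_{i,J+1},w_i,W'_{i,J+1}$, and it observes $y_i,r'_{i,J+1}$.

A \emph{test function} of a node is a centered function of its observations that is orthogonal to its $W,W'$ and their conjugates. Let $\Pi$ be the projection on the closed span of all $s_{\alpha j}(x)$ and $G_{\alpha j}(x)$. In (c) and (d) we prove that a test function $f$ satisfies, for the variables of its node,
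\begin{equation}\label{Eq:Node}
|\langle f,G_{\alpha j}\rangle|^2\le\gamma_j\lambda_j\|f\|^2,\quad |\langle f,a_{\alpha j}\rangle|^2\le C\chi v\phi_j\|f\|^2,\quad \|\Pi f\|^2\le(1-c_1)\|f\|^2 .
\end{equation}
Here $\lambda_j=C\chi v\beta_j$ for $j\le J$ and $\lambda_{J+1}=2C_0\rho^{(\kappa-1)J}$. The constant $C_0\ge1$ is absolute. We take $c_1=1/2$ for $\kappa=2$ and $c_1=\sigma^2/3$ for $\kappa=1$.

\item \emph{Detector nodes.} Take $\tau_0$ so large that $\gamma_{J+1}\ge1/2$. For $\kappa=1$, the first bound is trivial. The variable $G$ is seen through Gaussian channels of total signal-to-noise ratio at most $1+\sigma^{-2}$. Its conditional variance is thus at least $\sigma^2/3$, which gives the third bound.

For $\kappa=2$, condition on $r'$. Then $Y$ is Gaussian with variance $s^2\in[1/4,2]$ and a mean $p$ with $\|p\|_4=O(\rho^{J/2})$. Given also $|Y|$, its phase has a von Mises law with parameter $z=2|Y||p|/s^2$. The mean of this law on the unit circle has modulus at most $z/2$. Therefore
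\[
\big|\E\big[Y\,\big|\,|Y|,r'\big]\big|\le|Y|^2|p|/s^2 .
\]
Now $\E[G\mid Y,r']=\E[G\mid r']+c'(Y-p)$ with $|c'|\le2$, and $\|\E[G\mid r']\|^2\le\rho^J$. It follows that $\|\E[G\mid y,r']\|^2\le C_0\rho^J$. This gives the first bound, and also the third once $2C_0e^{-\tau_0}\le1/2$.

We now fix $K=4C_0/c_1$. From here on, $C$ and the $O(\cdot)$ terms depend only on $K$ and $L$. The constant $c$ is chosen last.

\item \emph{Screen nodes.} Drop the index $j$ and put $\beta'=\beta\gamma\le K$. Then
\[
r_i=\sqrt{\beta'}\,tG_i+\sqrt{\beta\phi}\,\ttil+W_i .
\]
Given $t$, the observations are Gaussian. Since $|t|=1$, their law depends on $t$ only through the means $\sqrt{\beta\phi}\,\ttil$ and the covariances $\sqrt{\beta'\phi}\,t$ between $r_i$ and $r_i'$. As $I\beta\phi v\le2K\chi$, Proposition~\ref{Prop:Weak} gives
\begin{equation}\label{Eq:Posterior}
\|\E[h\mid r,r']\|_4\le C\sqrt\chi\,\|h\|_1\qquad\text{for all centered }h(t).
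\end{equation}

Let $\|f\|=1$ and write $[X]=\E\bar fX$. Fix a unit vector $z\in\mathbb{C}^I$, and let $G,W,W',r,r'$ denote the combinations $\sum_iz_iG_i$ and so on. Put
\[
r^\circ=\sqrt{\beta'}\,tG+W=r-\sqrt{\beta\phi}\,\ttil\,\textstyle\sum_iz_i .
\]
Both $r$ and $r'$ are observed and have $L^4$ norm $O(1)$. Apply \eqref{Eq:Posterior} to $\ttil$, its conjugate, and $|\ttil|^2-v$. Using H\"older's inequality and $|\sum z_i|\le\sqrt I$, we get
\[
[\,\overline{\ttil}\,r^\circ]=O(\sqrt{\chi v}),\qquad[\,\ttil\,r']=O(\sqrt{\chi v}).
\]
Since $f$ is orthogonal to the noises, $[r^\circ]=\sqrt{\beta'}[tG]$ and $[r']=\sqrt\phi\,[G]$.

Given $t$, the variable
\[
X=G-\sqrt{\beta'}\,\bar tW-\sqrt\phi\,W'=(1+\beta'+\phi)G-\sqrt{\beta'}\,\bar t\,r^\circ-\sqrt\phi\,r'
\]
is centered and uncorrelated with all observations, hence independent of them. Thus $[X]=[tX]=0$, which reads
\[
(1+\beta')[G]-\beta'\mu[tG]=O(\sqrt{\chi v\beta'}),\qquad(1+\phi)[tG]-\phi\mu[G]=O(\sqrt{\chi v\phi}).
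\]
The determinant of this system is at least one. Hence
\[
[G]=O(\sqrt{\chi v\beta'}),\qquad[tG]=O(\sqrt{\chi v\phi}),\qquad[\,\ttil G]/\sqrt v=O(\sqrt\chi).
\]
The same bounds hold for conjugate beams, by using $\bar f$.

The first bound in \eqref{Eq:Node} follows. The second follows from $a_i=\sqrt\gamma\,tG_i+\sqrt\phi\,\ttil$ and \eqref{Eq:Posterior}. For the third, the node's $s_\alpha$ and $G_\alpha$ lie in the span of the centered functions of $t$ and of the orthonormal family formed by $G_i$, $\ttil G_i/\sqrt v$ and their conjugates. Since $z$ was arbitrary, $\|\Pi f\|^2\le C\chi\le1/2$. For $j=1$, only \eqref{Eq:Posterior} is needed.

\item \emph{Dominated spaces.} Let $(Z_e)$ list the signals $\sqrt{\beta_j}\,a_{\alpha j}(x)$ and $\sqrt{\phi_j}\,G_{\alpha j}(x)$. Call a space $\Ocal$ \emph{dominated} if
\[
\Ocal=\Big\{n+\sum_e(An)_eZ_e:\ n\in\Ncal'\Big\},
\]
where $\Ncal'\subset\Ncal$ is closed and conjugation invariant, and $A:\Ncal'\to\ell^2$ is a contraction that respects conjugation.

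Such a space can be simulated from \eqref{Eq:Channel}. Take the noise in coordinate $e$ to be
\[
W_e=A^*\delta_e\oplus(\mathrm{Id}-AA^*)^{1/2}\delta_e ,
\]
with the second component in a new independent Gaussian space. These noises are orthonormal, and $\langle n,W_e\rangle=(An)_e$. Each element of $\Ocal$ is then $\sum_e(An)_e(Z_e+W_e)$ plus a Gaussian remainder. The remainders are jointly independent of all nodes.

Let $\Fcal$ be the $\sigma$-algebra generated by $\Ocal$, the data, and the algorithm's own seeds. Let $\Tcal$ be the space of centered $f\in L^2(\Fcal)$ orthogonal to $\Ncal$. We record three consequences.

First, \eqref{Eq:Posterior} and the independence of the nodes give
\begin{equation}\label{Eq:Final}
\|\E[\,\ttil_j\mid\Fcal]\|^2\le C\chi v .
\end{equation}

Second, let $f\in\Tcal$, and let $f^\nu$ be its conditional mean given the variables of node $\nu$. Then $f^\nu$ is a test function, and $\sum_\nu\|f^\nu\|^2\le\|f\|^2$. So the first two bounds of \eqref{Eq:Node} hold for $f$ with $\|f^\nu\|$ on the right, and $\|f-\Pi f\|^2\ge c_1\|f\|^2$.

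Third, every centered $f\in L^2(\Fcal)$ lies in $\Tcal+\Ocal$. Indeed, $f$ is independent of $\Ncal\ominus\Ncal'$, so its projection on $\Ncal$ is some $n\in\Ncal'$. Subtracting the corresponding element of $\Ocal$ leaves an element of $\Tcal$.

\item \emph{Propagation preserves domination.} Let $\Ocal$ be dominated. We show that the closed span $\Ocal^+$ of the spaces $U^m\Tcal$, $m\ne0$, is dominated with the same channels.

Take a finite sum $o=\sum_{m\ne0}U^mf_m$ with $f_m\in\Tcal$. Each $f_m$ is an element of $\Scal$ plus $\sum c_{\alpha j}(m)g_{\alpha j}$, where $c_{\alpha j}(m)=\langle f_m,G_{\alpha j}\rangle/\sqrt{\gamma_j}$. Here and below the pixel index is suppressed. We claim that
\[
o=\sum b_{\alpha l}\,a_{\alpha l}+\sum b'_{\alpha j}\,G_{\alpha j}+n,\qquad n\in\Ncal,
\]
where, writing $m^\alpha_{jl}=(\zeta_j-\zeta_l)\ebf_\alpha$,
\begin{align}
b_{\alpha l}&=\sum_{j>l}\mu^{j-1-l}\,c_{\alpha j}(-m^\alpha_{jl}),\label{Eq:Back}\\
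\sqrt{\gamma_j}\,b'_{\alpha j}&=\sum_{l<j}\Big[\mu^{j-1-l}\langle f_{m^\alpha_{jl}},a_{\alpha l}\rangle+\sum_{\alpha'\ne\alpha}\sum_{j'>l}\omega_{\alpha'\alpha}\,\mu^{j+j'-4}\,c_{\alpha'j'}(m^\alpha_{jl}-m^{\alpha'}_{j'l})\Big].\label{Eq:Forth}
\end{align}
By \eqref{Eq:Speckle}, the $\Scal$-component of $o$ is $\sum b_{\alpha l}s_{\alpha l}$, so $o-\sum b_{\alpha l}a_{\alpha l}\in\Wcal$. It remains to take its inner product with $g_{\alpha j}$.

The $\Scal$-components of the $f_m$ contribute $\sum_{l<j}\mu^{j-1-l}\langle f_{m^\alpha_{jl}},s_{\alpha l}\rangle$. Within one beam, $\langle U^mg_{\alpha j'},g_{\alpha j}\rangle$ equals $\mu^{|j-j'|}\gamma_{\min(j,j')}$ if $m=m^\alpha_{jj'}$ and vanishes otherwise. The terms with $j'<j$ turn $s_{\alpha l}$ into $a_{\alpha l}$ in the preceding sum. The terms with $j'>j$ add up to $\mu\gamma_jb_{\alpha j}$, which cancels against $\langle b_{\alpha j}a_{\alpha j},g_{\alpha j}\rangle$. The other beams give the double sum, by \eqref{Eq:Speckle} and \eqref{Eq:Cross}. This proves the claim.

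Each term of \eqref{Eq:Back}--\eqref{Eq:Forth} involves one $f_m^\nu$, and no pair $(m,\nu)$ occurs twice among all these terms. Indeed, the positive and negative coordinates of $m$ identify the type of term and its beams. Their sizes, together with the layer of $\nu$, identify the remaining layers.

Since $Jv\le\tau$, for small $c$ we have
\[
\sum_j\rho^{j-1}\lambda_j\le(C\chi\tau+2C_0)\rho^{\kappa J}\le4C_0\rho^{\kappa J}.
\]
Apply \eqref{Eq:Node} and the Cauchy--Schwarz inequality. Then $|b_{\alpha l}|^2$ is at most the sum of its own $\|f_m^\nu\|^2$ times
\[
\sum_{j>l}\rho^{j-1-l}\lambda_j\le4C_0\rho^{\kappa J-l}=c_1\beta_l .
\]
For $|b'_{\alpha j}|^2$ the corresponding factor is at most
\[
\frac{j-1}{\gamma_j}\Big[C\chi v\rho^{j-2}+2Iv^2\rho^{j-3}\cdot4C_0\rho^{\kappa J}\Big]\le C\chi\phi_j\frac{(j-1)v}{\gamma_j}\le C\chi(1+\tau)\phi_j\le c_1\phi_j .
\]
Here we used $\gamma_j\ge1-e^{-(j-1)v}$ and $s/(1-e^{-s})\le1+s$. Summing over beams, layers and pixels gives
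\begin{equation}\label{Eq:Contract}
\sum\frac{|b_{\alpha l}|^2}{\beta_l}+\sum\frac{|b'_{\alpha j}|^2}{\phi_j}\le c_1\sum_m\|f_m\|^2\le\sum_m\|f_m-\Pi f_m\|^2\le\|n\|^2 .
\end{equation}

To justify the last inequality, let $\mathcal{M}$ be the closed span of all $U^ms_{\alpha l}(x)$, $m\in\GG$. It is invariant under the propagators and contains every $a_{\alpha l}$ and $G_{\alpha j}$. Each $f_m-\Pi f_m$ lies in $\Scal$ and is orthogonal to all $s_{\alpha l}(x)$, hence to $\mathcal{M}$. The component of $n$ orthogonal to $\mathcal{M}$ is therefore the orthogonal sum $\sum_mU^m(f_m-\Pi f_m)$.

By \eqref{Eq:Contract}, the normalized coefficients are a well-defined linear contraction of $n$. The formulas respect conjugation. Passing to closures shows that $\Ocal^+$ is dominated.

\item \emph{Conclusion.} Set $\Ocal_0=\{0\}$ and $\Ocal_{k+1}=\Ocal_k^+$, with associated $\Fcal_k$ and $\Tcal_k$. By induction these are increasing and shift invariant, and every $\Ocal_k$ is dominated.

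Shifts and Lipschitz pointwise maps preserve $L^2(\Fcal_k)$. A centered field in $L^2(\Fcal_k)$ lies in $\Tcal_k+\Ocal_k$. A propagator maps it into the closure of $\Tcal_k+\Ocal_{k+1}$, which is contained in $L^2(\Fcal_{k+1})$. The output of any convolutional algorithm is therefore $\Fcal_k$-measurable for some $k$.

By \eqref{Eq:Final}, $\|\that_j-t_j\|^2\ge v(1-C\chi)$ for every $j$. Proposition~\ref{Prop:Limit} gives $\err\ge1-C\chi$, and $C\chi\le1/\tau$ once $c\le1/C$.\qed
\end{enumerate}

\end{document}
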